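\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\jb}{{\bar\jmath}}
\newcommand{\aM}{\alpha_{\mathrm{MLSI}}}
\newcommand{\aC}{\alpha_{\mathrm{CLSI}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\EP}{EP}
\DeclareMathOperator{\id}{id}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title[A short proof of the quantum Holley--Stroock theorem]{A short proof of the quantum Holley--Stroock theorem in finite dimensions}
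\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Junge, LaRacuente and Rouz\'e proved that the (complete) modified logarithmic Sobolev constant of a finite-dimensional, primitive, GNS-symmetric quantum Markov semigroup is at least an explicit multiple of that of the associated heat semigroup. We give a short, self-contained proof with the same constant. Both sides of the inequality are built from one quasi-entropy, and an explicit formula shows that this quasi-entropy increases with the reference state. The only operator inequality involved, apart from positivity, is that inversion reverses order. The same argument recovers their comparison theorems for two possibly non-primitive GNS-symmetric generators with the same Lindblad operators.
\end{abstract}

\maketitle

\section{Introduction}

A quantum system coupled to a memoryless environment evolves under a quantum Markov semigroup (QMS). The speed at which it approaches equilibrium limits how long it can store information, and determines how quickly it can prepare a thermal state. Logarithmic Sobolev inequalities measure this speed in relative entropy. Their constants are hard to compute, so it is useful to be able to carry an estimate from one equilibrium state to another.

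\head{The classical perturbation argument.}
For $p,q>0$, Taylor's formula for $x\ln x$ at the point $q$ gives
\begin{equation}\label{eq:phi}
\phi(p,q):=p\ln p-p\ln q-p+q=\int_0^1\frac{(p-q)^2}{tp+(1-t)q}\,(1-t)\,dt .
\end{equation}
Given a probability measure $\mu$ on $\mathbb R^n$, let $\alpha_\mu$ be the best constant in
\[
\alpha\,\min_{y>0}\int\phi(f,y)\,d\mu\le\int\frac{|\nabla f|^2}{f}\,d\mu ,
\]
where $f$ ranges over sufficiently regular positive functions. The integrands are nonnegative, so both sides increase with $\mu$. Hence $m\mu'\le\mu\le M\mu'$ implies $\alpha_{\mu'}\le\frac Mm\alpha_\mu$. This is the argument of Holley and Stroock \cite{HS87}. Our aim is to show that the quantum version can also be read off from a formula.

\head{The quantum theorem.}
Let $\cH$ be a finite-dimensional Hilbert space and $\si$ a full-rank state on it. A QMS $(e^{-t\cL})_{t\ge0}$ on $\cB(\cH)$ is \emph{GNS-symmetric}, or satisfies \emph{detailed balance}, if it is self-adjoint for the inner product $\tr(\si X^*Y)$. By \cite{Ali76} and \cite[Theorem 3.1]{CM17}, the generators of such semigroups are the maps
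\begin{equation}\label{eq:L}
\cL(X)=\sum_{j}\Big(e^{-\om_j/2}A_j^*[A_j,X]-e^{\om_j/2}[A_j,X]A_j^*\Big),
\end{equation}
where $j$ runs over a finite set with an involution $j\mapsto\jb$, and the Lindblad operators $A_j$ and Bohr frequencies $\om_j\in\mathbb R$ satisfy
\begin{equation}\label{eq:A}
A_\jb=A_j^*,\qquad \om_\jb=-\om_j,\qquad A_j\si=e^{\om_j}\si A_j .
\end{equation}
Replacing every $\om_j$ by $0$ gives the generator $\cL_0(X)=\sum_j[A_j^*,[A_j,X]]$ of the associated \emph{heat semigroup}.

Let $\cE=\lim_{t\to\infty}e^{-t\cL}$, and let a lower star denote the adjoint with respect to the trace. The semigroup is \emph{primitive} if $\si$ is its only invariant state. Equivalently, $\ker\cL=\mathbb C1$, and then $\cE_*(\rho)=\tr(\rho)\,\si$. For positive definite matrices, the relative entropy in Lindblad's form \cite{Lin74} and the entropy production \cite{Spo78} are
\begin{align*}
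D(P\|Q)&=\tr\big(P\ln P-P\ln Q-P+Q\big),\\
\EP_\cL(\rho)&=\tr\big(\rho\,\cL(\ln\rho-\ln\si)\big).
\end{align*}
The \emph{modified logarithmic Sobolev constant} $\aM(\cL)$ \cite{KT13,Bar17} is the supremum of all $\alpha\ge0$ such that
\begin{equation}\label{eq:MLSI}\tag{MLSI}
\alpha\,D(\rho\|\cE_*\rho)\le\EP_\cL(\rho)\qquad\text{for all }\rho>0 .
\end{equation}
Both sides are homogeneous of degree one, so $\rho$ need not be normalized. As is well known, \eqref{eq:MLSI} is equivalent to the decay $D(e^{-t\cL_*}\rho\|\cE_*\rho)\le e^{-\alpha t}D(\rho\|\cE_*\rho)$ for all states $\rho$ and all $t\ge0$. The \emph{complete} constant \cite{GJL20} is
\[
\aC(\cL)=\inf_\cK\,\aM(\cL\otimes\id_\cK),
\]
the infimum being over finite-dimensional reference systems $\cK$.

\begin{theorem}[Junge--LaRacuente--Rouz\'e {\cite[Theorems 1.2 and 3.1]{JLR19}}]\label{thm:main}
Let $\cH$ be finite-dimensional, and let $\cL$, given by \eqref{eq:L} and \eqref{eq:A}, generate a primitive QMS that is GNS-symmetric for the full-rank state $\si$. Let $m$ and $M$ be the smallest and largest eigenvalues of $\si$, and let $\om=\max_j\om_j=\max_j|\om_j|$. Then
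\[
\aM(\cL_0)\le\frac Mm\,e^{\om/2}\,\aM(\cL),\qquad
\aC(\cL_0)\le\frac Mm\,e^{\om/2}\,\aC(\cL).
\]
\end{theorem}

\head{Earlier work and the present proof.}
The proof in \cite{JLR19} substitutes $\rho=\si^{1/2}X\si^{1/2}$ and compares the two sides of \eqref{eq:MLSI} by different means. For the relative entropy, it uses a variational principle, enlarges a trace non-increasing map to a channel, and applies the data processing inequality. For the entropy production, it integrates by parts, applies the chain rule for double operator integrals, and compares logarithmic means at different frequencies. It then invokes the monotonicity theorem of Hiai and Petz \cite[Theorem 5]{HP12}, extended to trace non-increasing maps.

We keep the substitution, the variational principle and the two intermediate inequalities of \cite{JLR19}. The other steps are replaced by two short computations. Lemma \ref{lem:key} rewrites a quasi-entropy so that the reference state enters only through its inverse, inside the inverse of a positive operator. Lemma \ref{lem:EP} shows that the entropy production is a sum of such quasi-entropies. Both comparisons, including the factor $e^{\om/2}$, then follow because inversion reverses order. We use neither data processing nor any concavity or monotonicity theorem for trace functions.

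The ingredients have earlier sources. Quasi-entropies are studied in \cite{Pet86}. The resolvent representation of relative entropy is due to Lesniewski and Ruskai \cite{LR99}, who used it to prove data processing. Jen\v cov\'a and Ruskai \cite{JR10} used such representations with an operator inserted, and Gao and Guo \cite{GG26} recently applied them to entropy contraction. Gao and Rouz\'e \cite{GR22} compare entropic quantities through the order of resolvents. Written in an eigenbasis of $\rho$, Lemma \ref{lem:EP} is a known formula of stochastic thermodynamics; see \cite[Eq.~(13)]{FSS19}. What we add is the observation that the change of measure cancels explicitly inside the resolvent, and that this one cancellation handles both sides of \eqref{eq:MLSI}.

We know of no previous proof of Theorem \ref{thm:main} that avoids the general monotonicity theorems. An elementary change of measure between two traces, whose relative density is central, appears in \cite[Theorem 2.14]{LJL20}. Related comparisons for infinite-dimensional Gibbs samplers appear in \cite{BRS26}. The bounds of \cite{GR22,GJLL22,GG26} estimate $\aC$ directly by the spectral gap. They lose a factor that grows with the dimension, whereas the factor in Theorem \ref{thm:main} tends to $1$ as $M/m\to1$.

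\head{Outline of the paper.}
Section \ref{sec:quasi} contains the two lemmas, and Section \ref{sec:main} deduces Theorem \ref{thm:main}. Section \ref{sec:np}, which is not needed for that proof, derives from the same lemmas the non-primitive theorem and the logarithmic Sobolev theorem of \cite[Section 4]{JLR19}.

\head{Notation and conventions.}
All Hilbert spaces are finite-dimensional, and $X>0$ means that $X$ is positive definite. For $a>0$ put $\Gamma_aX=a^{1/2}Xa^{1/2}$. We give $\cB(\cH)$ the inner product $\langle X,Y\rangle=\tr(X^*Y)$, with norm $\|\cdot\|_2$, and write $L_YW=YW$ and $R_XW=WX$. Three facts from linear algebra will be used.
\begin{itemize}
\item[(F1)] $L_Y$ and $R_X$ commute. If $X$ and $Y$ are positive (semi)definite, so is $L_YR_X$, because $\langle W,YWX\rangle=\|Y^{1/2}WX^{1/2}\|_2^2$.
\item[(F2)] If $0<S\le cT$ with $c>0$, then $T^{-1}\le cS^{-1}$.
\item[(F3)] If $a,b>0$ and $Aa=bA$, then $Af(a)=f(b)A$ for every function $f$ on $(0,\infty)$, because $f$ agrees with a polynomial on the two spectra.
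\end{itemize}

\section{Quasi-entropies and entropy production}\label{sec:quasi}

For $A\in\cB(\cH)$ and $P,Q>0$, apply $\phi$ to the commuting positive operators $R_P$ and $L_Q$, and set
\begin{equation}\label{eq:DA}
\begin{aligned}
D_A(P\|Q)&:=\langle A,\phi(R_P,L_Q)A\rangle\\
&\phantom{:}=\tr\big(PA^*(A\ln P-(\ln Q)A)\big)-\tr(A^*AP)+\tr(AA^*Q).
\end{aligned}
\end{equation}
This is nonnegative because $\phi\ge0$. For $A=1$ it equals $D(P\|Q)$.

\head{Change of measure:}
Call $(a,b)$ a \emph{pair of weights for $A$} if $a,b>0$ and $Aa=bA$.

\begin{lemma}\label{lem:key}
Let $X,Y>0$ and $Z=AX-YA$. For every pair of weights $(a,b)$ for $A$,
\begin{equation}\label{eq:key}
D_A(\Gamma_aX\|\Gamma_bY)=\int_0^1\langle Z,K_t^{-1}Z\rangle\,(1-t)\,dt,
\end{equation}
where $K_t=t\,L_{b^{-1}}R_X+(1-t)\,L_YR_{a^{-1}}>0$. Consequently, if $(a',b')$ is another pair of weights for $A$, with $a\le ca'$ and $b\le cb'$, then
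\begin{equation}\label{eq:mono}
D_A(\Gamma_aX\|\Gamma_bY)\le c\,D_A(\Gamma_{a'}X\|\Gamma_{b'}Y).
\end{equation}
\end{lemma}

\begin{proof}
Put $P=\Gamma_aX$ and $Q=\Gamma_bY$. Since $(R_P-L_Q)A=AP-QA$, formula \eqref{eq:phi} gives
\[
D_A(P\|Q)=\int_0^1\big\langle AP-QA,\,(tR_P+(1-t)L_Q)^{-1}(AP-QA)\big\rangle\,(1-t)\,dt .
\]
The map $G\colon W\mapsto b^{1/2}Wa^{1/2}$ is self-adjoint and invertible, and
\[
AP-QA=GZ,\qquad tR_P+(1-t)L_Q=GK_tG .
\]
The first identity holds because $Aa^{1/2}=b^{1/2}A$ by (F3). The second holds because $GL_{b^{-1}}R_XG=R_P$ and $GL_YR_{a^{-1}}G=L_Q$. The factors $G$ cancel in the inner product, which proves \eqref{eq:key}.

Let $K_t'$ be the operator associated with $(a',b')$. By (F2), $(a')^{-1}\le ca^{-1}$ and $(b')^{-1}\le cb^{-1}$. Hence $0<K_t'\le cK_t$ by (F1), and $K_t^{-1}\le c(K_t')^{-1}$ by (F2). Since $Z$ does not depend on the weights, \eqref{eq:mono} follows.
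\end{proof}

\head{Entropy production:}
The next computation does not require $\si$ to have trace one. It therefore also applies to $\cL_0$, with $\si=1$ and $\om_j=0$. Rescaling $\si$ does not change $\EP_\cL$, because $\cL(1)=0$.

\begin{lemma}\label{lem:EP}
Let $\cL$ and $\si>0$ satisfy \eqref{eq:L} and \eqref{eq:A}. Then, for every $\rho>0$,
\[
\EP_\cL(\rho)=2\sum_jD_{A_j}\big(e^{-\om_j/2}\rho\,\big\|\,e^{\om_j/2}\rho\big).
\]
\end{lemma}

\begin{proof}
Put $H=\ln\rho-\ln\si$ and $P_j=e^{-\om_j/2}\rho$, so that $P_\jb=e^{\om_j/2}\rho$. In \eqref{eq:L} with $X=H$, the second term with index $\jb$, including its sign, is the adjoint of the first term with index $j$. Therefore
\[
\EP_\cL(\rho)=2\operatorname{Re}\sum_j\tr\big(P_jA_j^*[A_j,H]\big).
\]
By \eqref{eq:A} and (F3) we have $[A_j,\ln\si]=\om_jA_j$, so $[A_j,H]=A_j\ln P_j-(\ln P_\jb)A_j$. By \eqref{eq:DA}, the $j$th trace equals $D_{A_j}(P_j\|P_\jb)+r_j-r_\jb$, where $r_j=\tr(A_j^*A_jP_j)$. The differences $r_j-r_\jb$ sum to zero.
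\end{proof}

\section{From the heat semigroup to a primitive semigroup}\label{sec:main}

We prove Theorem \ref{thm:main} for each reference system separately.

\begin{theorem}\label{thm:K}
Under the assumptions of Theorem \ref{thm:main}, for every finite-dimensional $\cK$,
\[
\aM(\cL_0\otimes\id_\cK)\le\frac Mm\,e^{\om/2}\,\aM(\cL\otimes\id_\cK).
\]
\end{theorem}

A hat will denote the tensor product with $1_\cK$ or $\id_\cK$. The generator $\hat\cL$ has the form \eqref{eq:L}, \eqref{eq:A} with data $\hat A_j$, $\om_j$ and $\hat\si$, and $m1\le\hat\si\le M1$.

Since $\langle X,\cL_0X\rangle=\sum_j\|[A_j,X]\|_2^2$, every element of $\ker\cL_0$ commutes with all the $A_j$, and so lies in $\ker\cL=\mathbb C1$. Thus the heat semigroup is primitive too. Denoting its limit by $\cE_0$, we have
\[
\hat\cE_*\rho=\si\otimes\tr_\cH\rho,\qquad \hat\cE_{0*}X=1\otimes\frac{\tr_\cH X}{\dim\cH}.
\]

\head{Comparing the relative entropies:}
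Here we use Lemma \ref{lem:key} with $A=1$.

\begin{prop}\label{prop:D}
If $X>0$ on $\cH\otimes\cK$ and $\rho=\Gamma_{\hat\si}X$, then
\[
D(\rho\|\hat\cE_*\rho)\le M\,D(X\|\hat\cE_{0*}X).
\]
\end{prop}

\begin{proof}
Write $Y=\hat\cE_{0*}X=1\otimes y$ and $\rho_\cK=\tr_\cH\rho$. Expanding the logarithms of the tensor products gives
\[
D(\rho\|\si\otimes y)-D(\rho\|\si\otimes\rho_\cK)=D(\rho_\cK\|y)\ge0 .
\]
Since $\si\otimes y=\Gamma_{\hat\si}Y$, this shows $D(\rho\|\hat\cE_*\rho)\le D(\Gamma_{\hat\si}X\|\Gamma_{\hat\si}Y)$. By \eqref{eq:mono} with $A=1$, $a=b=\hat\si$ and $a'=b'=1$, the right-hand side is at most $M\,D(X\|Y)$.
\end{proof}

\head{Comparing the entropy productions:}
Here we use the same lemma with $A=\hat A_j$.

\begin{prop}\label{prop:EP}
If $X>0$ on $\cH\otimes\cK$ and $\rho=\Gamma_{\hat\si}X$, then
\[
\EP_{\hat\cL_0}(X)\le\frac{e^{\om/2}}{m}\,\EP_{\hat\cL}(\rho).
\]
\end{prop}

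\begin{proof}
By \eqref{eq:A}, both $(1,1)$ and $(e^{-\om_j/2}\hat\si,e^{\om_j/2}\hat\si)$ are pairs of weights for $\hat A_j$. With $c=e^{\om/2}/m$ we have $1\le c\,e^{\pm\om_j/2}\hat\si$, so \eqref{eq:mono} gives
\[
D_{\hat A_j}(X\|X)\le c\,D_{\hat A_j}\big(e^{-\om_j/2}\rho\,\big\|\,e^{\om_j/2}\rho\big).
\]
Sum over $j$ and apply Lemma \ref{lem:EP} to each side.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:K} and \ref{thm:main}]
Suppose that $\hat\cL_0$ satisfies \eqref{eq:MLSI} with constant $\alpha\ge0$. Given $\rho>0$, let $X=\Gamma_{\hat\si}^{-1}\rho$. By Propositions \ref{prop:D} and \ref{prop:EP},
\[
\alpha\,D(\rho\|\hat\cE_*\rho)\le M\alpha\,D(X\|\hat\cE_{0*}X)\le M\,\EP_{\hat\cL_0}(X)\le\frac Mm\,e^{\om/2}\,\EP_{\hat\cL}(\rho).
\]
This proves Theorem \ref{thm:K}. Taking $\cK=\mathbb C$ gives the first inequality of Theorem \ref{thm:main}, and taking the infimum over $\cK$ gives the second.
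\end{proof}

\section{The perturbation argument without primitivity}\label{sec:np}

In this section $\cL$ and $\cL'$ are two generators of the form \eqref{eq:L}, \eqref{eq:A} with the same Lindblad operators $A_j$. Their full-rank states are $\si$ and $\si'$, their frequencies are $\om_j$ and $\nu_j$, and the limits of their semigroups are $\cE$ and $\cE'$. Neither is assumed primitive. We now let $m,M>0$ be any constants with
\[
m\si'\le\si\le M\si',\qquad\text{and we put}\qquad\theta=\max_j|\om_j-\nu_j| .
\]
For the commuting states used in \cite{JLR19}, one can take for $m$ and $M$ the extreme ratios of corresponding eigenvalues. The two theorems below then become Theorems 4.1 and 4.4 of that paper.

\subsection{The modified logarithmic Sobolev inequality}

\begin{theorem}\label{thm:np}
For $\cL$ and $\cL'$ as above,
\[
\aM(\cL')\le\frac Mm\,e^{\theta/2}\,\aM(\cL),\qquad
\aC(\cL')\le\frac Mm\,e^{\theta/2}\,\aC(\cL).
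\]
\end{theorem}

Only the variational step in Proposition \ref{prop:D} has to be changed. Its general form is standard (compare \cite[Lemma 3.4]{JLR19}), and it too follows from Section \ref{sec:quasi}. Let $\cF_+$ be the set of positive definite matrices that commute with every $A_j$. This set is the same for $\cL$ and $\cL'$.

\begin{lemma}\label{lem:var}
Let $\rho>0$. Then $\cE_*\rho\in\Gamma_\si(\cF_+)$, and $D(\rho\|\cE_*\rho)\le D(\rho\|\tau)$ for every $\tau\in\Gamma_\si(\cF_+)$.
\end{lemma}

\begin{proof}
Put $\eta=\cE_*\rho$. For some $\varepsilon>0$ we have $\rho\ge\varepsilon\si$, hence $\eta\ge\varepsilon\si$, and so $\eta=\Gamma_\si Y$ with $Y>0$. Since $\cL_*\eta=0$, we have $\EP_\cL(\eta)=0$. Thus every summand in Lemma \ref{lem:EP} vanishes. Formula \eqref{eq:key} with the weights $(e^{-\om_j/2}\si,e^{\om_j/2}\si)$ then forces $[A_j,Y]=0$, so $Y\in\cF_+$.

Every $\tau\in\Gamma_\si(\cF_+)$ satisfies $A_j\tau=e^{\om_j}\tau A_j$, and hence $[A_j,\ln\tau]=\om_jA_j$, by (F3). Therefore $H=\ln\eta-\ln\tau$ commutes with every $A_j$. It follows that $\cL H=0$, so $\cE H=H$ and $\tr(\rho H)=\tr(\eta H)$. We conclude that
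\[
D(\rho\|\tau)-D(\rho\|\eta)=\tr(\rho H)-\tr\eta+\tr\tau=D(\eta\|\tau)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Let $X>0$, $\rho=\Gamma_\si X$ and $\rho'=\Gamma_{\si'}X$. By Lemma \ref{lem:var} for $\cL'$, we have $\cE'_*\rho'=\Gamma_{\si'}Y$ for some $Y\in\cF_+$. Lemma \ref{lem:var} for $\cL$ and \eqref{eq:mono} with $A=1$ give
\begin{equation}\label{eq:npD}
D(\rho\|\cE_*\rho)\le D(\Gamma_\si X\|\Gamma_\si Y)\le M\,D(\rho'\|\cE'_*\rho').
\end{equation}
Since $e^{\pm\nu_j/2}\si'\le m^{-1}e^{\theta/2}\,e^{\pm\om_j/2}\si$, Lemma \ref{lem:EP} and \eqref{eq:mono} with $A=A_j$ give
\begin{equation}\label{eq:npEP}
\EP_{\cL'}(\rho')\le m^{-1}e^{\theta/2}\,\EP_\cL(\rho).
\end{equation}
Inserting \eqref{eq:MLSI} for $\cL'$ between these two bounds proves the first inequality. The second follows because tensoring with a reference system leaves $m$, $M$ and $\theta$ unchanged.
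\end{proof}

\subsection{The logarithmic Sobolev inequality}

For $\rho>0$ let $W=\si^{-1/4}\rho^{1/2}\si^{-1/4}$, and let $\cQ_\cL(\rho)=\tr\big(\Gamma_\si(W)\,\cL(W)\big)$ be the Dirichlet form evaluated at $W$. Given $c>0$ and $d\ge0$, we say that $\cL$ satisfies $\mathrm{LSI}(c,d)$ if
\[
D(\rho\|\cE_*\rho)\le c\,\cQ_\cL(\rho)+d\,\tr\rho\qquad\text{for all }\rho>0 .
\]

\begin{theorem}\label{thm:LSI}
For $\cL$ and $\cL'$ as above, if $\cL'$ satisfies $\mathrm{LSI}(c,d)$, then $\cL$ satisfies $\mathrm{LSI}\big(\frac Mm e^{\theta/2}c,\frac Mm d\big)$.
\end{theorem}

\begin{proof}
Let $\psi(p,q)=(\sqrt p-\sqrt q)^2$, and let $P_j$ and $r_j$ be as in the proof of Lemma \ref{lem:EP}. Expanding \eqref{eq:L} and moving the powers of $\si$ past $A_j$ and $A_j^*$ gives
\[
\cQ_\cL(\rho)=\sum_j\Big(r_j+r_\jb-2\tr\big(A_j^*\rho^{1/2}A_j\rho^{1/2}\big)\Big)
=\sum_j\big\langle A_j,\psi(R_{P_j},L_{P_\jb})A_j\big\rangle .
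\]
The function $\psi$ has a representation like \eqref{eq:phi}:
\[
\psi(p,q)=\int_0^1\frac{(p-q)^2}{tp+(1-t)q}\;\frac2\pi\sqrt{t(1-t)}\,dt .
\]
To check it, substitute $t=u^2/(1+u^2)$, and differentiate the elementary integral
\[
\int_0^\infty\frac{u^2\,du}{(u^2+x^2)(u^2+y^2)}=\frac{\pi}{2(x+y)}
\]
with respect to $x$ at $x=1$, $y=\sqrt{q/p}$.

The proof of Lemma \ref{lem:key} works with any nonnegative integrable function in place of the density $1-t$. Hence \eqref{eq:mono} holds with $\psi$ in place of $\phi$. With $\rho=\Gamma_\si X$ and $\rho'=\Gamma_{\si'}X$ we obtain, as in \eqref{eq:npEP},
\[
\cQ_{\cL'}(\rho')\le m^{-1}e^{\theta/2}\,\cQ_\cL(\rho).
\]
Moreover $\tr\rho'=\tr(\si'X)\le m^{-1}\tr\rho$. Applying \eqref{eq:npD}, then $\mathrm{LSI}(c,d)$ for $\cL'$, and then these two bounds proves the theorem.
\end{proof}

\end{document}
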